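# Differentially Private Least Squares When the Regression Is Chosen Later

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheffet (2017) showed that one private Gaussian projection of an $n\times d$ data matrix supports $t$-tests for regressions specified afterwards. For well-conditioned Gaussian rows and regressions that use most columns, that analysis asks for $n=\tilde O(d^{3/2}/\epsilon)$. We study how far any release can improve on this.

We assume i.i.d. centered Gaussian rows whose covariance has its spectrum in a known interval $[1/\kappa,1]$, with $\kappa\ge2$. Each fixed regression whose partial correlation has magnitude at least $\gamma$ must receive the right sign with probability $2/3$. Let $t=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, let $K\ge3$ be an integer, and let $\epsilon\le1$ and $0<\delta\le(\epsilon/d)^3$.

First, for fixed $\kappa,\gamma,K$ with $\gamma>2t^K$, we give a release for which $\tilde O(d^{3/2-1/K}/\epsilon)$ rows suffice. Second, if $\gamma\le ct^K$ for an absolute constant $c$, every $(\epsilon,\delta)$-private release needs $\tilde\Omega(d^{3/2-1/K}/\epsilon)$ rows. Third, under the same condition, every rotation-equivariant release needs $\tilde\Omega(d^{3/2-1/(2K)}/\epsilon)$ rows.

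Thus Sheffet's bound is optimal up to logarithms when $\kappa=\ln^2d$ and $\gamma$ is a small constant. When $\kappa$ is fixed and $\gamma$ is small and fixed, both algorithms in that paper lose a power of $d$, however their output is post-processed.

## 1 Introduction

Ordinary Least Squares (OLS) is often used to decide whether one attribute is positively or negatively associated with another after controlling for others. Researchers disagree about which controls to include. A curator would therefore like to publish one differentially private summary and leave that choice to its readers.

Sheffet (2017) analyzed two such summaries: the Gaussian Johnson–Lindenstrauss transform (JLT) of Blocki et al. (2012), and the "Analyze Gauss" algorithm of Dwork et al. (2014). The JLT has $r$ rows, and a regression on $p$ features yields a $t$-value with $r-p$ degrees of freedom. Serving all regressions this way requires $r\ge d$.

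Privacy then requires $\sigma_{\min}(A)^2\gtrsim B^2\sqrt r/\epsilon$, where $B$ bounds the norm of a row of the data matrix $A$. For well-conditioned Gaussian rows, $B^2$ is of order $d$. (The estimate of $B$ in Section 3.1 of that paper omits this factor.) Sheffet's Theorem 3.3 therefore gives $n=\tilde O(d^{3/2}/\epsilon)$ for effects of constant size, as long as the condition number is polylogarithmic.

We ask how much of this cost belongs to the problem, how much to the two algorithms, and how much to running OLS on their output.

**The Algorithms.** Our release runs Analyze Gauss on the full second-moment matrix and on a few random submatrices. Smaller submatrices need less noise.

> **Algorithm 1 (curator).** Input: $A\in\mathbb R^{n\times d}$, privacy parameters $\epsilon,\delta$, and an integer $K\ge2$.
>
> 1. Set $g=\lceil d^{1/K}\rceil$. Append zero columns until $g$ divides $d$, and split the columns into groups of size $g$. Independently for $l=0,\dots,K-1$, form $T_l$ by picking a uniformly random column from each group. Publish these sets.
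> 2. Clip all entries to $[-b,b]$, where $b^2=2\ln(200nd)$. Set $S=A^{\mathsf T}A/n$ and $\Delta=7b^2\sqrt{K\ln(2/\delta)}/(n\epsilon)$.
> 3. For each round $l=1,\dots,K-1$, each $X$ in the list $([d],[d],T_l)$ and each $Y$ in the list $([d],T_{l-1})$, publish the block $S_{X,Y}$ with fresh $\mathcal N(0,\Delta^2|X||Y|)$ noise on every entry.

The analyst estimates entries of powers of a principal submatrix of $S$. After each multiplication, large coordinates are kept and the rest are subsampled.

> **Algorithm 2 (analyst).** Input: the release, a set $U$ of columns, distinct $i,j\in U$, and coefficients $p_1,\dots,p_{K-1}$.
>
> Set $h_0=e_j$ and $f_0=0$. For $l=1,\dots,K-1$:
>
> 1. Set $N_{l-1}=\|h_{l-1}\|^2+\|f_{l-1}\|^2/g$ and $v=\Delta^2d^2N_{l-1}$.
> 2. For each of the three choices of $X$ in round $l$, apply the $(X,[d])$ block to $h_{l-1}$ and the $(X,T_{l-1})$ block to $f_{l-1}$. Add the two products and zero the coordinates outside $U$. Call the three results $y',y'',y^\circ$.
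> 3. Let $H=\{a:(y'_a)^2>8v\ln d\}$. Set $h_l=y''\mathbf 1_H$, $f_l=g\,y^\circ\mathbf 1_{T_l\setminus H}$ and $\hat m_l=y''_i$.
>
> Return $-\operatorname{sign}\sum_lp_l\hat m_l$.

**Contribution and Organization.** Let $\kappa$ bound the condition number, let $\gamma$ be the effect size, and put

$$t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad k=\frac{\ln(1/\gamma)}{\ln(1/t)}.$$

For fixed $\kappa\ge2$ and small fixed $\gamma$, in the Gaussian model of Section 2 with $\delta=(\epsilon/d)^3$, the exponent of $d$ in the sample size is as follows.

| Method | Exponent of $d$ |
|---|---|
| OLS on the JLT (Sheffet's bound) | $3/2$ |
| Any rotation-equivariant release, any post-processing | at least $3/2-1/(2k)-O_\kappa(k^{-2})$ |
| Best private release | $3/2-1/k\pm O_\kappa(k^{-2})$ |

Section 3 analyzes the algorithms above. Section 4 gives the main result, a lower bound for all private releases. Section 5 treats equivariant releases. Proofs are in the appendices.

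Our upper and lower bounds match up to logarithms in $n$ and a constant factor in $\gamma$. We do not determine the exact exponent at a given $\gamma$.

**Discussion.** The closest lower bounds concern covariance estimation. Narayanan (2023), extending Kamath et al. (2022), showed that constant spectral error requires $\tilde\Omega(d^{3/2}/\epsilon)$ rows; see also Portella and Harvey (2024). That bound does not apply to a guarantee for one regression at a time, and Algorithm 1 goes below it. Boosting such a guarantee to all regressions takes order $d$ repetitions. This costs a factor $\sqrt d$, which is the whole range at issue. When the coefficient is known in advance, the problem is easier: see Asi et al. (2025), and Brown et al. (2026) for sample sizes linear in $d$.

Replacing a matrix inverse by a polynomial, and estimating monomials from independent factors, is the approach of Kong and Valiant (2018) to non-private estimation of unexplained variance. They also prove lower bounds for estimation from i.i.d. samples. Applying their method to the rows of a JLT suggests the middle row of the table. Our extra gain comes from subsampling columns, which resembles the classical algorithms for Forrelation (Aaronson and Ambainis, 2015; Bravyi et al., 2021).

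Our hard instance encodes Forrelation with random orthogonal matrices, studied in query complexity by Tal (2020) and Bansal and Sinha (2021). There the matrices are public and the sign vectors are hidden. Here the roles are reversed. The second-moment argument on posteriors follows one-way communication lower bounds (Gavinsky et al., 2007; Verbin and Yu, 2011).

To pass from privacy to information, we combine the score method (Cai et al., 2023; Cai et al., 2024) with a log-Sobolev inequality, as in Aras et al. (2019). The main new steps are the encoding of a sign vector by a choice of controls and the determinant estimate of Proposition 4.5.

## 2 Preliminaries and OLS Background

**Notation.** For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\circ$ is the entrywise product. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

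**Differential Privacy.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(A)\in E]\le e^\epsilon\Pr[\mathcal A(A')\in E]+\delta$ for all events $E$ and all $A,A'$ that differ in one row. We always take $0<\epsilon\le1$. For a map of $\ell_2$-sensitivity $s$, Gaussian noise of standard deviation $s\sqrt{2\ln(2/\delta)}/\epsilon$ suffices (Dwork and Roth, 2014).

**Background on OLS.** The rows of $A$ are i.i.d. $\mathcal N(0,\Sigma)$, and the spectrum of $\Sigma$ lies in $[1/\kappa,1]$. A *query* is a set $U$ of columns with two distinct members $i,j$. It asks for the coefficient of column $j$ when column $i$ is regressed on the rest of $U$. With $\Omega=(\Sigma_{U,U})^{-1}$, this coefficient has the sign of the partial correlation

$$\rho=-\Omega_{ij}\big/\sqrt{\Omega_{ii}\Omega_{jj}}.$$

Equivalently, $\rho$ is the correlation of columns $i$ and $j$ conditional on the other columns in $U$.

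**Definition 2.1.** A mechanism is *$(\kappa,\gamma)$-accurate* if there is a decoder with the following property. For every such $\Sigma$ and every fixed query with $|\rho|\ge\gamma$, the decoder, given the release and the query, returns $\operatorname{sign}\rho$ with probability at least $2/3$. The probability is over the data and all coins.

**Probabilistic Tools.** We use the following standard facts.

**(F1)** (Meckes, 2019, Chapter 5.) For $m\ge3$, Haar measure on $SO(m)^L$ with the Frobenius metric satisfies $\operatorname{Ent}(p)\le\frac Cm\int\|\nabla p\|^2/p$ for smooth $p>0$. An $a$-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-cmx^2/a^2}$.

**(F2)** (Boucheron et al., 2005.) Let $s$ be uniform on $\{\pm1\}^m$, and let a superscript $c$ denote flipping $s_c$. For $q\ge2$,
$$\|(f-\mathbb Ef)_+\|_q\le C\sqrt q\,\Big\|\Big(\sum_c(f-f^c)_+^2\Big)^{1/2}\Big\|_q .$$
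Applying this to $\pm f$ gives the same bound with both positive parts removed. Also, a polynomial of degree two in $s$ satisfies $\|f\|_4\le3\|f\|_2$ (O'Donnell, 2014).

**(F3)** (Gaussian hypercontractivity; O'Donnell, 2014.) If $G,G'$ are $\varrho$-correlated standard Gaussian vectors and $F\ge0$, then $\mathbb EF(G)F(G')\le\|F\|_{1+|\varrho|}^2$.

**(F4)** There is a set of at most $9^m$ unit vectors such that every $m\times m$ matrix satisfies $\|X\|\le2\max x^{\mathsf T}Xy$, with $x,y$ ranging over that set.

## 3 OLS over Noisy Submatrices

Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$. Define $P(x)=\sum_{l<K}p_lx^l$ by
$$1-xP(x)=\mathsf T_K\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big)\Big/\,\mathsf T_K\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
The denominator equals $(t^K+t^{-K})/2$, so $|1-xP(x)|\le2t^K$ on $[1/\kappa,1]$. Hence
$$|P(\Sigma_{U,U})_{ij}-\Omega_{ij}|\le2t^K\sqrt{\Omega_{ii}\Omega_{jj}}.\tag{1}$$

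**Theorem 3.1.** Fix $\kappa\ge2$, an integer $K\ge2$, and $\gamma>2t^K$. For $\delta\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-private. There is $C_0=C_0(\kappa,\gamma,K)$ such that it is $(\kappa,\gamma)$-accurate, with Algorithm 2 as decoder, whenever
$$n\ge C_0\,\frac{d^{3/2-1/K}}{\epsilon}\,\ln(nd)\sqrt{\ln d\cdot\ln(2/\delta)} .$$

Both algorithms run in polynomial time. Each round multiplies the squared norm of the analyst's vector by about $g$. Because large coordinates are never subsampled, the error is spread over all $d$ directions. The final error in one coordinate therefore stays small as long as $g^K\lesssim d$.

## 4 A Lower Bound for Every Private Release

**Theorem 4.1.** There are absolute constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $\kappa\ge2$ and $\delta\le(\epsilon/d)^3$, and let $K\ge3$ be an integer with $\gamma\le ct^K$. Every $(\epsilon,\delta)$-private, $(\kappa,\gamma)$-accurate mechanism has
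$$n\ge c\,\frac{d^{3/2-1/K}}{\epsilon\ln^3d}.$$

Here $\kappa$, $\gamma$ and $K$ may depend on $d$. If $\kappa\ge K^2$, then $t^K\ge(\frac{K-1}{K+1})^K\ge\frac18$. Taking $K=\lfloor\ln d\rfloor$ gives the following.

**Corollary 4.2.** If $d\ge d_0$, $\kappa\ge\ln^2d$, $\gamma\le c/8$ and $\delta\le(\epsilon/d)^3$, then $n=\Omega(d^{3/2}/(\epsilon\ln^3d))$.

So at $\kappa=\ln^2d$ no release improves Sheffet's bound by more than logarithmic factors, even for one regression with an effect of constant size.

### 4.1 The Hard Instance

We may assume that $K\le\ln d$ and $\kappa\le K^2$. Indeed, lowering $K$ to $\lfloor\ln d\rfloor$ and then $\kappa$ to $K^2$ changes $d^{-1/K}$ by a bounded factor and decreases $t^K$ by a factor of at most $8$. Put
$$J=\lceil K/2\rceil+1,\qquad L=2J,\qquad m=\Big\lfloor\frac{d-2}{2L+2}\Big\rfloor,\qquad\tau=\tfrac12m^{-1/K}.$$

Given $\mathbf O=(O_1,\dots,O_L)\in SO(m)^L$, draw the following independent blocks.

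- For $1\le l\le L$, a pair $(u_l,v_l)\in\mathbb R^m\times\mathbb R^m$ with density proportional to
$$\exp\Big(-\frac{(1+t^2)(\|u\|^2+\|v\|^2)-4t\langle O_lu,v\rangle}{2(1-t^2)}\Big).$$
- A vector $v_0\sim\mathcal N(0,I_m)$ and the scalar $x=t\langle\mathbf 1,v_0\rangle/\sqrt m+\mathcal N(0,1-t^2)$.
- A vector $u_{L+1}\sim\mathcal N(0,I_m)$ and the scalar $y=t\langle\mathbf 1,u_{L+1}\rangle/\sqrt m+\mathcal N(0,1-t^2)$.

A row of the data consists of $x$, $y$ and the vectors $(v_l\pm u_{l+1})/\sqrt2$ for $0\le l\le L$, padded with independent standard Gaussians. This is an orthogonal change of variables. The covariance therefore has eigenvalues among $\kappa^{\pm1/2}$, $1\pm t$ and $1$, all of which lie in $[\kappa^{-1/2},\kappa^{1/2}]$. A public rescaling, which we suppress, moves them into $[1/\kappa,1]$.

For $s_0,\dots,s_L\in\{\pm1\}^m$, let $D_l=\operatorname{diag}(s_l)$. The *query $s$* regresses $y$ on $x$ and controls for all coordinates of $(v_l-D_lu_{l+1})/\sqrt2$, for $0\le l\le L$. Each of these coordinates is a column of the data. Controlling for them links the independent blocks into a chain.

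**Claim 4.3.** Let $W=O_LD_{L-1}O_{L-1}\cdots D_1O_1$. The query $s$ has partial correlation
$$\rho=\frac{t^{L+2}}{2-t^2}\cdot\frac{s_L^{\mathsf T}Ws_0}{m}.$$

### 4.2 Privacy versus Information

Let $\mathbf O$ be Haar distributed, let $Z$ be the release, and let $\mathcal I$ be their mutual information.

**Proposition 4.4.** If the mechanism is $(\epsilon,\delta)$-private and $\delta\le(\epsilon/d)^3$, then $\mathcal I\le C\kappa n^2\epsilon^2/m$.

To bound $\mathcal I$ from below, we correlate $s_L$ with $\pm Ws_0$ and ask the analyst for the sign. The analyst's advantage is controlled by a determinant involving two independent draws from the posterior. The next proposition shows that the determinant is close to $1$ on average unless the two draws overlap substantially.

**Proposition 4.5.** There is an absolute constant $\lambda\in(0,\frac12)$ with the following property. Let $\mathbf O,\mathbf O'\in SO(m)^L$. Suppose that the fourth powers of the entries of each of these $2L$ matrices sum to at most $4$, and that $\|O_l\circ O_l'\|\le\tau$ for all $l$. Form $W$ and $W'$ using the same uniform signs $s_1,\dots,s_{L-1}$. Then
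$$\big|\mathbb E\det(I\pm\lambda^2W^{\mathsf T}W')^{-1}-1\big|\le0.01 .$$

From this we deduce that accuracy forces $\mathcal I\ge cm^2\tau^2/\ln m$. That step does not use privacy. It also shows that, when $\gamma\le ct^K$, any summary of $\Sigma$ that answers each query with probability $2/3$ has $\tilde\Omega(d^{2-2/K})$ bits.

## 5 A Lower Bound for the JLT and "Analyze Gauss"

Call a mechanism *rotation-equivariant* if the orthogonal group of $\mathbb R^d$ acts measurably on its outputs, and applying an orthogonal map to every input row has the same effect in law as applying it to the output.

Sheffet's projection algorithm is equivariant for every $r$, including its singular-value test and its ridge branch, when rows are clipped radially to norm $B$.

Analyze Gauss is a post-processing of an equivariant mechanism. Halving its off-diagonal variance gives the isotropic Gaussian mechanism on symmetric matrices with the Frobenius norm. Both versions have sensitivity $\sqrt2B^2$, so they have the same privacy parameters.

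**Theorem 5.1.** Under the hypotheses of Theorem 4.1, every rotation-equivariant, $(\epsilon,\delta)$-private, $(\kappa,\gamma)$-accurate mechanism has
$$n\ge c\,\frac{d^{3/2-1/(2K)}}{\epsilon\ln^3d}.$$

**Corollary 5.2.** Fix $\kappa\ge2$, $\epsilon\le1$ and a sufficiently small $\gamma>0$, and let $\delta=(\epsilon/d)^3$. Let $n^*$ be the least sample size of a private, accurate mechanism. As $d\to\infty$, every limit point of $\ln n^*/\ln d$ equals $\frac32-\frac1k\pm O_\kappa(k^{-2})$. For equivariant mechanisms, every limit point is at least $\frac32-\frac1{2k}-O_\kappa(k^{-2})$.

*Proof.* Each of Theorems 3.1, 4.1 and 5.1 applies with an integer $K=k+O_\kappa(1)$. ∎

## A Proof of Theorem 3.1

**Privacy.** The sets $T_l$ do not depend on the data. Replacing a row changes each entry of $S$ by at most $2b^2/n$. Divide each block by $\sqrt{|X||Y|}$. There are fewer than $6K$ blocks, so their joint $\ell_2$-sensitivity is at most $2b^2\sqrt{6K}/n$. Every rescaled entry receives noise of standard deviation $\Delta$, which suffices.

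**Accuracy.** Write $\Delta^2=\eta g^2/d^3$. Enlarging $C_0$ makes $\eta\ln d$ and $d/n$ as small as we wish. In particular, take $\eta\le1$.

For any fixed $\zeta\in(0,1]$ and large enough $C_0$, with probability $0.98$ no entry is clipped and $\|S-\Sigma\|\le\zeta$. This follows from the Gaussian tail bound and the usual $O(\sqrt{d/n})$ bound for a sample covariance. Fix such data. Let $M$ be $S$ with the rows and columns outside $U$ zeroed, so that $\|M\|\le2$. Put $z_l=h_l+f_l$.

**Claim A.1.** Condition on the rounds before $l$, and let $y=Mz_{l-1}$. Then $\mathbb EN_l\le11gN_{l-1}$, and every unit vector $w$ satisfies $\mathbb E\langle w,z_l-y\rangle^2\le Cgv\ln d$.

*Proof.* On $U$, the vectors $y'$ and $y''$ equal $y$ plus independent noise of variance $v$ per coordinate. On $U\cap T_l$, the vector $y^\circ$ equals $y$ plus independent noise of variance $v/g$. The set $T_l$ is independent of $y'$ and $y''$. Since $h_{l-1}$ and $f_{l-1}$ have disjoint supports, $\|y\|^2\le4gN_{l-1}$.

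Each column belongs to $T_l$ with probability $1/g$, so
$$\mathbb EN_l\le\|y\|^2+v\,\mathbb E|H|+vd/g .$$
Let $\theta^2=8v\ln d$. A member of $H$ has either $|y_a|>\theta/2$ or $|y'_a-y_a|>\theta/2$. Hence $\mathbb E|H|\le4\|y\|^2/\theta^2+2$, and $v\,\mathbb E|H|\le\|y\|^2+2v$. Finally, $v\le vd/g=\eta gN_{l-1}$. This proves the first bound.

Given $H$, the error $\langle w,z_l-y\rangle$ is a sum of three centered, uncorrelated terms. The noise in $y''$ and the noise in $y^\circ$ each contribute variance at most $v$. The third term is
$$\sum_{a\notin H}w_ay_a(g\mathbf 1_{a\in T_l}-1).$$
Different groups are sampled independently, so its variance is at most $g\sum_{a\notin H}w_a^2y_a^2$. For $a\notin H$ we have $|y_a|\le\theta+|y_a'-y_a|$. Thus $\mathbb E[y_a^2\mathbf 1_{a\notin H}]\le2\theta^2+2v$, which proves the second bound. ∎

By the claim, the value of $v$ in round $l$ has mean at most $11^{l}\eta g^{l+1}/d$. For $\ell\le K-1$, telescoping gives
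$$\hat m_\ell-(M^\ell)_{ij}=\big(\hat m_\ell-(Mz_{\ell-1})_i\big)+\sum_{l=1}^{\ell-1}\langle M^{\ell-l}e_i,\;z_l-Mz_{l-1}\rangle .$$
Every term has second moment $O_K(\eta g^{\ell+1}\ln d/d)$. Since $g^K\le2^Kd$, this is $O_K(\eta\ln d)$.

Choose $\zeta$ and $\eta\ln d$ small in terms of $\kappa,\gamma,K$. By Markov's inequality, with probability $0.9$ the sum $\sum_lp_l\hat m_l$ differs from $P(\Sigma_{U,U})_{ij}$ by less than $\gamma-2t^K$. The constant term of $P$ does not contribute, because $i\ne j$.

We have $\Omega_{ii},\Omega_{jj}\ge1$ and $|\Omega_{ij}|\ge\gamma\sqrt{\Omega_{ii}\Omega_{jj}}$. So by (1) the sum has the sign of $\Omega_{ij}$, and Algorithm 2 returns $\operatorname{sign}\rho$. ∎

## B Proof of Theorem 4.1

Throughout, $m$ is sufficiently large. Since $K\ge3$, we have $m^2\tau^2/\ln m\gg m$.

### B.1 Proof of Claim 4.3

A Gaussian conditional covariance does not depend on the values conditioned on, so set the controls to zero. Then $u_{l+1}=D_lv_l$ for all $l$. Substitute this into the joint density and collect terms. The conditional density of $(v_0,\dots,v_L)$ is proportional to
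$$\exp\Big(-\|v_0\|^2-\sum_{l=1}^L\frac{\|v_l-tO_lD_{l-1}v_{l-1}\|^2}{1-t^2}\Big).$$
This is an autoregression with $\operatorname{Cov}(v_l)=I/2$ and $\operatorname{Cov}(v_L,v_0)=t^LWD_0/2$. Hence $x$ and $y$ have conditional variance $1-t^2/2$ and conditional covariance $t^{L+2}s_L^{\mathsf T}Ws_0/(2m)$. ∎

### B.2 Proof of Proposition 4.4

**The score of one row.** Fix $\mathbf O$. A tangent vector has the form $(O_lX_l)_l$ with each $X_l$ antisymmetric. The vectors $(u_l\pm O_l^{\mathsf T}v_l)/\sqrt2$ are independent and equal $\kappa^{1/4}a_l$ and $\kappa^{-1/4}b_l$, where $a_l,b_l$ are standard Gaussians. The derivative of the log-density of a row in this direction is
$$\frac{2t}{1-t^2}\sum_l\langle X_lu_l,O_l^{\mathsf T}v_l\rangle=\frac{2t}{1-t^2}\sum_l\langle X_lb_l,a_l\rangle .$$
The prefactor is at most $\sqrt\kappa$. So the score $\psi$ of a row satisfies
$$\mathbb E\psi=0,\qquad\mathbb E\langle\psi,X\rangle^2\le\kappa\|X\|_F^2,\qquad(\mathbb E\|\psi\|^6)^{1/3}\le C\kappa d^2.$$

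**The score of the release.** Let $\psi_i$ be the score of row $i$. Put $\phi(Z)=\mathbb E[\sum_i\psi_i\mid Z]$ and
$$\mathcal J=\mathbb E\|\phi\|^2=\sum_i\mathbb E\langle\psi_i,\phi\rangle .$$
Let $\mathsf P$ be the joint law of row $i$ and $Z$, and let $\mathsf Q$ be the product of its marginals. The law $\mathsf Q$ arises by running the mechanism with row $i$ resampled. By privacy, the measure
$$\nu=(\mathsf P-e^\epsilon\mathsf Q)_++(\mathsf Q-e^\epsilon\mathsf P)_+$$
has mass at most $2\delta$. Also $\nu\le\mathsf P+\mathsf Q$ and $|\mathsf P-\mathsf Q|\le(e^\epsilon-1)\mathsf Q+\nu$.

Under $\mathsf Q$, the variable $\langle\psi_i,\phi\rangle$ has mean zero and second moment at most $\kappa\mathcal J$. Therefore
$$\mathbb E\langle\psi_i,\phi\rangle\le(e^\epsilon-1)\sqrt{\kappa\mathcal J}+\sqrt{2\mathcal J}\Big(\int\|\psi_i\|^2d\nu\Big)^{1/2}.$$
By Hölder's inequality, the last integral is at most $C\delta^{2/3}\kappa d^2\le C\kappa\epsilon^2$. Summing over $i$ gives $\mathcal J\le C\kappa n^2\epsilon^2$.

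**Mutual information.** Use i.i.d. $\mathcal N(0,2\sqrt\kappa I)$ rows as a reference law. The likelihood ratio of the data is positive, and it is bounded together with its derivatives in $\mathbf O$. Its reference conditional expectation $p_z(\mathbf O)$ given $Z=z$ is therefore a smooth density for $Z$, with $\nabla\ln p_z=\phi(z)$. Apply (F1) to $p_z$ and integrate over $z$. This gives $\mathcal I\le\frac Cm\mathbb E_{\mathbf O}\mathcal J$. ∎

### B.3 Proof of Proposition 4.5

Let $X$ be an $m\times m$ array of scalars or of $2\times2$ blocks. Write $|X_{ab}|$ for the Frobenius norm of an entry, and define
$$\Phi_1(X)=\Big(\sum_a|X_{aa}|^2\Big)^{1/2},\qquad\Phi_2(X)=\Big(\sum_{a,b}|X_{ab}|^4\Big)^{1/2},\qquad\Phi=\Phi_1+\Phi_2 .$$
Here $\Phi_1$ is a seminorm and $\Phi_2$ is the square of a norm. Moreover, $\Phi_2(X)\le\sqrt2\|X\|\|X\|_F$.

The first lemma shows that repeated layers reduce $\Phi$ to constant size. The second shows that $\Phi$ controls the determinant.

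**Lemma B.1.** Let $O,O',X$ be orthogonal, with $\Phi_2(O),\Phi_2(O')\le2$ and $\|O\circ O'\|\le\tau$. Let $X^+=O'DXDO^{\mathsf T}$, where $D=\operatorname{diag}(s)$ and $s$ is uniform. For $q\ge2$,
$$\|\Phi_1(X^+)\|_q\le\tau\Phi_1(X)+C\sqrt q,\qquad\|\Phi_2(X^+)\|_q\le3\Phi_1(X)+C\sqrt q .$$

*Proof.* Split $X=X_{\rm d}+X_{\rm o}$ into its diagonal and off-diagonal parts, so that $\|X_{\rm d}\|\le1$ and $\|X_{\rm o}\|\le2$. Then
$$X^+=O'X_{\rm d}O^{\mathsf T}+E,\qquad E=O'DX_{\rm o}DO^{\mathsf T}.$$
The diagonal of the first term is $O'\circ O$ applied to the diagonal of $X$. So that term has $\Phi_1\le\tau\Phi_1(X)$, and it has $\Phi_2\le\sqrt2\,\Phi_1(X)$. It remains to prove $\|\Phi(E)\|_q\le C\sqrt q$.

Let $\omega_b=(\sum_cO_{bc}^4)^{1/2}$, and define $\omega_a'$ likewise from $O'$. The entry $E_{ab}$ is a centered quadratic polynomial in $s$. Since $X\circ X$ is doubly stochastic, it has norm at most $1$, and
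$$\mathbb EE_{ab}^2\le2\sum_{c,c'}O'^2_{ac}X_{cc'}^2O_{bc'}^2\le2\omega'_a\omega_b .$$
By (F2), $\mathbb EE_{ab}^4\le C\omega_a'^2\omega_b^2$. The vectors $\omega$ and $\omega'$ have norm at most $2$. Summing gives $\mathbb E\Phi(E)\le C$.

Both $\Phi_1$ and $\Phi_2$ are convex. Because $|E_{ab}|\le2$, each has a subgradient $G$ at $E$ with $\|G\|_F\le4$. Put $G'=O'^{\mathsf T}GO$. Flipping $s_c$ decreases the function by at most
$$\langle G,E-E^c\rangle=2s_c\big(X_{\rm o}DG'^{\mathsf T}+G'^{\mathsf T}DX_{\rm o}\big)_{cc}.$$
The squares of these numbers sum to at most $C$. Now apply (F2). ∎

**Lemma B.2.** Let $M$ be a fixed $m\times m$ array of $2\times2$ blocks, with $z=\|M\|$ below a sufficiently small absolute constant. Let $\mathcal D$ be block diagonal with blocks $s_cI_2$, where $s$ is uniform, and let $Y=-\ln\det(I-\mathcal DM)$. For $q\ge2$,
$$\|Y\|_q\le C\big(\Phi(M)^2+\sqrt q\,\Phi(M)+qz^2\big).$$

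*Proof.* Put $H=M(I-\mathcal DM)^{-1}$, so that $\|H\|\le2z$ and $H=M+M\mathcal DH$. Let $E_c$ project onto block $c$. Then
$$I-\mathcal D^cM=(I+2s_cE_cH)(I-\mathcal DM).$$
Taking determinants and inverses gives
$$Y-Y^c=\ln\det(I_2+2s_cH_{cc}),\qquad H-H^c=H_{\cdot c}\,\Gamma_c\,H_{c\cdot},\tag{2}$$
where $\Gamma_c=2s_c(I_2+2s_cH_{cc})^{-1}$ has norm at most $4$. Set $\alpha_1=\|\Phi_1(H)\|_2$ and $\alpha_2=\|\Phi_2(H)\|_2$.

*The mean of $H$.* We have $\mathbb E[s_cH_{c\cdot}]=\frac12\mathbb E[s_c(H-H^c)_{c\cdot}]$. By (2), $\mathbb E[\mathcal DH]=\mathbb E[\Xi H]$, where $\Xi$ is block diagonal with blocks $\frac12s_cH_{cc}\Gamma_c$. Since $\|\Xi\|_F\le2\Phi_1(H)$,
$$\|\mathbb EH-M\|_F\le4z^2\alpha_1,\qquad|\mathbb E\operatorname{tr}\mathcal DH|\le2\alpha_1^2.\tag{3}$$
Also $\|\mathbb EH-M\|\le2z^2$, so $\Phi_2(\mathbb EH-M)\le Cz^4\alpha_1$.

*The fluctuation of $H$.* Let $\Pi_{ab}=|H_{ab}|^2$. The row and column sums of $\Pi$ are at most $8z^2$, so $\|\Pi\|\le8z^2$. Also $\|\Pi\|_F=\Phi_2(H)$. By (2),
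$$\sum_c|H_{ab}-H^c_{ab}|^2\le16(\Pi^2)_{ab}.$$
Apply (F2) to each scalar entry, first with $q=4$ and then with $q=2$:
$$\mathbb E\,\Phi_2(H-\mathbb EH)^2\le C\,\mathbb E\|\Pi^2\|_F^2\le Cz^4\alpha_2^2,$$
$$\mathbb E\,\Phi_1(H-\mathbb EH)^2\le C\,\mathbb E\operatorname{tr}\Pi^2\le C\alpha_2^2 .$$

*Closing the bounds.* Write $H=M+(\mathbb EH-M)+(H-\mathbb EH)$. The estimates above give
$$\alpha_2\le3\Phi_2(M)+Cz^4\alpha_1+Cz^2\alpha_2,\qquad\alpha_1\le\Phi_1(M)+4z^2\alpha_1+C\alpha_2 .$$
For small $z$, these imply $\alpha_1\le C\Phi(M)$.

*The fluctuation of $Y$.* Let $G$ be a subgradient of $\Phi_1$ at $H$, so that $\|G\|_F\le1$. By (2),
$$\Phi_1(H)-\Phi_1(H^c)\le\langle(H^{\mathsf T}GH^{\mathsf T})_{cc},\Gamma_c\rangle .$$
The squares of the right-hand sides sum to at most $Cz^4$. Thus (F2) gives $\|\Phi_1(H)\|_q\le C\Phi(M)+Cz^2\sqrt q$.

By (2) again, $\sum_c(Y-Y^c)^2\le C\Phi_1(H)^2$. Another application of (F2) yields
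$$\|Y-\mathbb EY\|_q\le C\sqrt q\,\Phi(M)+Cqz^2.$$

*The mean of $Y$.* Define $Y_r$ and $H_r$ from $rM$, for $0<r\le1$. Then $\frac d{dr}Y_r=\frac1r\operatorname{tr}\mathcal DH_r$. By (3), its mean has magnitude at most $\frac Cr\Phi(rM)^2\le Cr\,\Phi(M)^2$. Integrating gives $|\mathbb EY|\le C\Phi(M)^2$. ∎

*Proof of Proposition 4.5.* Split the products in the middle, as $W=W_2D_JW_1$ and $W'=W_2'D_JW_1'$. Let $P=W_2^{\mathsf T}W_2'$ and $Q=W_1'W_1^{\mathsf T}$. These orthogonal matrices are independent of $D_J$.

The matrix $Q$ is obtained from $I$ by $J$ steps of the form in Lemma B.1. The signs in the first step are immaterial, since $DID=I$. As $\tau\le\frac12$, after $l$ steps
$$\|\Phi_1\|_q\le\tau^l\sqrt m+C\sqrt q .$$
Moreover, $\tau^{J-1}\sqrt m\le1$. Using both parts of the lemma in the last step gives $\|\Phi(Q)\|_q\le C\sqrt q$. The same argument with transposed matrices applies to $P$.

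Now let
$$M=\lambda\begin{pmatrix}0&P\\ \mp Q&0\end{pmatrix},\qquad\mathcal D=D_J\oplus D_J,$$
and group the coordinates $a$ and $m+a$ into one block. Then $\|M\|=\lambda$ and $\Phi(M)\le\lambda(\Phi(P)+\Phi(Q))$. Also
$$\det(I-\mathcal DM)=\det(I\pm\lambda^2D_JPD_JQ)=\det(I\pm\lambda^2W^{\mathsf T}W').$$
Apply Lemma B.2 conditionally on $P$ and $Q$, and then average. This gives $\|Y\|_q\le C\lambda q$ for all $q\ge1$. Hence
$$\mathbb E|e^Y-1|\le\sum_{q\ge1}\frac{(C\lambda q)^q}{q!}\le0.01$$
for a sufficiently small absolute constant $\lambda$. ∎

### B.4 Accuracy Requires Information

**A random query.** Draw a uniform sign $\sigma$, uniform $s_1,\dots,s_{L-1}$, and independent $\xi,\xi'\sim\mathcal N(0,I_m)$. Set
$$\chi=\sigma\lambda W\xi+\sqrt{1-\lambda^2}\,\xi',\qquad s_0=\operatorname{sign}\xi,\qquad s_L=\operatorname{sign}\chi .$$
Given $\mathbf O$, this query is independent of the data and the release.

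**Claim B.3.** With probability $1-o(1)$, the query satisfies $\sigma\rho\ge\gamma$.

*Proof.* Fix $W$ and $\sigma$, and let $F=s_L^{\mathsf T}Ws_0/m$. By the arcsine formula for Gaussian signs,
$$\sigma\,\mathbb EF=\frac2{\pi m}\sum_{a,b}W_{ab}\arcsin(\lambda W_{ab})\ge\frac{2\lambda}\pi .$$
Define $F_\zeta$ by replacing each $\operatorname{sign}(x)$ with $x/\zeta$ clipped to $[-1,1]$. Then $\|F-F_\zeta\|_2\le2\sqrt\zeta$, and $F_\zeta$ is $2/(\zeta\sqrt m)$-Lipschitz in $(\xi,\xi')$. Take $\zeta=m^{-1/3}$. By the Gaussian Poincaré inequality, $F$ has standard deviation at most $4m^{-1/6}$.

So $\sigma F\ge\lambda/2$ with probability $1-o(1)$. On this event, Claim 4.3 and $L\le K+3$ give $\sigma\rho\ge\lambda t^{K+5}/4$. Since $t\ge1/6$, this is at least $\gamma$ when the constant in Theorem 4.1 is small enough. ∎

An accurate mechanism therefore lets us guess $\sigma$ from $(Z,s_1,\dots,s_{L-1},\xi,\chi)$ with probability at least $2/3-o(1)$.

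**Two draws from the posterior.** Call $O$ *flat* if $\sum_{a,b}O_{ab}^4\le4$ and $\max_{a,b}|O_{ab}|\le\mu:=C\sqrt{\ln m/m}$. The entrywise $\ell_4$ norm is $1$-Lipschitz, and its fourth power has Haar mean $3m/(m+2)$. Each entry is $1$-Lipschitz and has mean zero. By (F1), all the $O_l$ are flat with probability $1-o(1)$.

Let $f_Z$ be the posterior density of $\mathbf O$ with respect to Haar measure, and let $\mathcal I_+=100(\mathcal I+1)$. Obtain $\bar f_Z$ from $f_Z$ by setting it to zero wherever $f_Z>e^{\mathcal I_+}$ or some $O_l$ is not flat. Since $\mathbb E(\ln f_Z(\mathbf O))_+\le\mathcal I+1$, the expected mass removed is at most $0.01+o(1)$. Define
$$\pi_{\rm bad}=\mathbb E_Z\iint\bar f_Z(\mathbf O)\bar f_Z(\mathbf O')\,\mathbf 1\Big\{\max_l\|O_l\circ O_l'\|>\tau\Big\}\,d\mathbf O\,d\mathbf O'.$$

**Claim B.4.** An accurate mechanism has $\pi_{\rm bad}>4^{-m}$.

*Proof.* Let $\Lambda_{\sigma W}$ be the density of $(\xi,\chi)$ with respect to $\mathcal N(0,I_{2m})$. Let $\mathbb E_0$ average over this reference law and uniform $s_1,\dots,s_{L-1}$. No guess of $\sigma$ succeeds with probability above
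$$\frac12+\frac14\,\mathbb E_Z\mathbb E_0\Big|\int f_Z\,(\Lambda_W-\Lambda_{-W})\,d\mathbf O\Big|.\tag{4}$$
Replacing $f_Z$ by $\bar f_Z$ changes the double expectation by at most $0.02+o(1)$.

Relative to a standard Gaussian, the densities of $\mathcal N(0,I+X)$ and $\mathcal N(0,I+X')$ have inner product $\det(I-XX')^{-1/2}$ when $\|X\|,\|X'\|<1$. This is a direct Gaussian integral. In our case it gives
$$\mathbb E_0(\Lambda_W-\Lambda_{-W})(\Lambda_{W'}-\Lambda_{-W'})=2\,\mathbb E\det(I-\lambda^2W^{\mathsf T}W')^{-1}-2\,\mathbb E\det(I+\lambda^2W^{\mathsf T}W')^{-1}.$$
This quantity is always at most $2^{m+1}$. For flat pairs with $\max_l\|O_l\circ O_l'\|\le\tau$, it is at most $0.04$ by Proposition 4.5.

By Cauchy–Schwarz, (4) is therefore at most
$$\frac12+\frac14\Big(0.02+\sqrt{0.04+2^{m+1}\pi_{\rm bad}}\Big)+o(1).$$
If $\pi_{\rm bad}\le4^{-m}$, this is at most $0.555+o(1)$, which contradicts accuracy. ∎

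**Conclusion.** Fix a flat $O$ and unit vectors $x,y$. The function
$$O'\mapsto x^{\mathsf T}(O\circ O')y=\langle\operatorname{diag}(x)\,O\operatorname{diag}(y),\,O'\rangle$$
is $\mu$-Lipschitz and has Haar mean zero. By (F1) and (F4),
$$\Pr_{O'}\big[\|O\circ O'\|>\tau\big]\le e^{-cm^2\tau^2/\ln m}.$$
Since $\bar f_Z\le e^{\mathcal I_+}$, we get $\pi_{\rm bad}\le L\exp(2\mathcal I_+-cm^2\tau^2/\ln m)$. Claim B.4 now forces $\mathcal I\ge cm^2\tau^2/\ln m$. With Proposition 4.4, this gives
$$n\ge\frac{c\,m^{3/2-1/K}}{\epsilon\sqrt{\kappa\ln m}} .$$
Finally, $m\ge cd/K$ and $\sqrt\kappa\le K\le\ln d$. This proves Theorem 4.1. ∎

## C Proof of Theorem 5.1

We keep the notation of Appendix B. Equivariance reduces the overlap $\|O\circ O'\|$ to the single number $\langle O,O'\rangle/m$. More information is needed to make that number large.

**Lemma C.1.** Let $0\le f\le e^{\mathcal I_+}$ on $SO(m)$, with $\int f\le1$. If $\mathcal I_+\le c\tau m^2$, then
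$$\iint f(O)f(O')\,\mathbf 1\{|\langle O,O'\rangle|>\tau m/4\}\,dO\,dO'\le2e^{-c\tau^2m^2}.$$

*Proof.* Write a standard Gaussian $m\times m$ matrix in polar form, $G=OS$. The event
$$\mathcal E=\{\det G>0,\ \|G\|_F^2\le2m^2\}$$
has probability at least $1/4$. Given $\mathcal E$, the factor $O$ is Haar on $SO(m)$ and independent of $S$. By symmetry, $\mathbb E[S\mid\mathcal E]=\beta\sqrt m\,I$ for a scalar $\beta$. We have $c\le\beta\le\sqrt2$. This follows from $\|G\|_F^2/\|G\|\le\operatorname{tr}S\le\sqrt m\|G\|_F$, since $\|G\|\le3\sqrt m$ and $\|G\|_F^2\ge m^2/2$ with probability $1-o(1)$.

Let $F(G)=f(O)\mathbf 1_{\mathcal E}/\Pr[\mathcal E]$. Then $F\le e^{\mathcal I_++2}$ and $\mathbb EF\le1$. By (F3), a $\varrho$-correlated pair satisfies
$$\mathbb EF(G)F(G')\le e^{2|\varrho|(\mathcal I_++2)}.$$
On $\mathcal E\times\mathcal E$, the density of this pair relative to an independent pair is at least
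$$\exp\Big(\frac{\varrho\langle G,G'\rangle-2\varrho^2m^2}{1-\varrho^2}\Big).$$
Jensen's inequality over $S$ and $S'$ gives
$$\iint f(O)f(O')\exp\Big(\frac{\varrho\beta^2m\langle O,O'\rangle-2\varrho^2m^2}{1-\varrho^2}\Big)\,dO\,dO'\le e^{2|\varrho|(\mathcal I_++2)}.$$

Take $\varrho=\pm\beta^2\tau/16$. Where $\pm\langle O,O'\rangle>\tau m/4$, the exponent on the left is at least $2\varrho^2m^2$. The exponent on the right is at most $\varrho^2m^2$ if the constant in the hypothesis is small. Adding the two tails proves the lemma. ∎

*Proof of Theorem 5.1.* Suppose that $\mathcal I_+\le c\tau m^2$. Let $\tilde f_Z=f_Z\mathbf 1\{f_Z\le e^{\mathcal I_+}\}$, and let $\nu$ be the measure on pairs with density $\mathbb E_Z[\tilde f_Z(\mathbf O)\tilde f_Z(\mathbf O')]$. Apply Lemma C.1 to each marginal of $\tilde f_Z$. Outside a set of $\nu$-measure $2Le^{-c\tau^2m^2}$, we have $|\langle O_l,O_l'\rangle|\le\tau m/4$ for all $l$.

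For $U,V\in SO(m)$, the map $(u_l,v_l)\mapsto(Uu_l,Vv_l)$ is an orthogonal transformation of a data row. It replaces $O_l$ by $VO_lU^{\mathsf T}$. By equivariance, the corresponding action on $(\mathbf O,Z)$ preserves both their joint law and the product of their marginals. It therefore preserves $f_Z(\mathbf O)$ almost everywhere. So $\nu$ is invariant under
$$(O_l,O_l')\mapsto(VO_lU^{\mathsf T},\,VO_l'U^{\mathsf T}).$$

Fix $O,O'$ with $|\langle O,O'\rangle|\le\tau m/4$, and draw $U,V$ independently from Haar measure. Then $\tilde O=VOU^{\mathsf T}$ is independent of $U$, and
$$\tilde O'=VO'U^{\mathsf T}=\tilde O\,UO^{\mathsf T}O'U^{\mathsf T}.$$
Condition on a flat $\tilde O$. For unit vectors $x,y$,
$$x^{\mathsf T}(\tilde O\circ\tilde O')y=\langle X,\;UO^{\mathsf T}O'U^{\mathsf T}\rangle,\qquad X=\tilde O^{\mathsf T}\operatorname{diag}(x)\,\tilde O\operatorname{diag}(y).$$
Here $\|X\|_F\le\mu$ and $|\operatorname{tr}X|=|x^{\mathsf T}(\tilde O\circ\tilde O)y|\le1$.

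As a function of $U$, this expression is $2\mu$-Lipschitz. Its mean is $\operatorname{tr}X\cdot\langle O,O'\rangle/m$, which has magnitude at most $\tau/4$. By (F1) and (F4), the conditional probability that $\|\tilde O\circ\tilde O'\|>\tau$ is at most $e^{-cm^2\tau^2/\ln m}$.

Using the invariance of $\nu$ and summing over $l$, we obtain
$$\pi_{\rm bad}\le2Le^{-c\tau^2m^2}+Le^{-cm^2\tau^2/\ln m}<4^{-m}.$$
This contradicts Claim B.4. Hence $\mathcal I\ge c\tau m^2$, and Proposition 4.4 gives
$$n\ge\frac{c\,m^{3/2-1/(2K)}}{\epsilon\sqrt\kappa}\ge\frac{c\,d^{3/2-1/(2K)}}{\epsilon\ln^3d}.\qquad∎$$
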